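\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\dd}{\mathrm d}
\title{Coloring Random Graphs Beyond Rigidity --\\ The Reach of Local Algorithms with Many Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Typical $q$-colorings of a sparse random graph become frozen at the rigidity threshold, at average degree $q(\ln q+\ln\ln q+1+o(1))$. We prove that, for all sufficiently large $q$, a linear-time algorithm finds proper colorings of Erd\H{o}s--R\'enyi and random regular graphs up to degree $q(\ln q+2\ln\ln q-2)$. For large $q$, therefore, neither the clustering nor the rigidity transition marks the onset of hardness. The algorithm builds the color classes with a swap dynamics whose time-dependent cavity equations we solve exactly. We also prove that on random regular graphs local algorithms cannot pass rigidity by more than $O(q\ln\ln q)$, so the gain has the optimal order in this class. Both results rest on showing that the largest density of an independent set produced by local rules on the $d$-regular tree is $(\ln d+\Theta(\ln\ln d))/d$ for large $d$.
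\end{abstract}

Coloring a sparse random graph is both a basic constraint satisfaction problem and a mean field model of a glass. With $q$ colors, solutions exist up to average degree about $2q\ln q$, whereas known efficient algorithms stop near $q\ln q$. A long-standing aim of the statistical physics approach has been to explain this gap by a phase transition in the space of solutions \cite{ZK,ACO}.

There are two candidates. At the \emph{clustering} threshold $d_c$, identified with the reconstruction threshold on trees, the uniform measure on colorings splits into many Gibbs states. At the \emph{rigidity} threshold $d_r$, a typical state acquires frozen vertices. For large $q$,
\begin{equation}\label{eq:thresholds}
q\big(\ln q+\ln\ln q+1-\ln2-o(1)\big)\le d_c<d_r=q\big(\ln q+\ln\ln q+1+o(1)\big).
\end{equation}
See \cite{ZK,Sem,Sly,SZ} for these thresholds on trees, and \cite{Molloy} for the proof that typical colorings of Erd\H{o}s--R\'enyi graphs freeze at $d_r$. Sly and Zhang \cite{SZ} ask which of the two transitions makes coloring hard.

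Krzakala and Zdeborov\'a \cite{KZ} proposed an intermediate answer by following Gibbs states under slow cooling. In their picture, annealing succeeds while the states that trap it are \emph{canyons}, which reach zero energy, and fails when they become \emph{valleys}. They place this change at or below $d_r$, and suggest that it also limits other stochastic local search methods. Here we show that for large $q$ a local stochastic procedure goes past $d_r$, by an amount much larger than the whole window between $d_c$ and $d_r$. On regular graphs we also determine, up to a constant factor, how far past $d_r$ local algorithms can go.

\section{Following one color at a time}

We begin with the heuristic behind the construction. Consider a single color class, that is, an independent set, of density $x/d$ in a graph of degree $d$. A typical vertex has about $\mathrm{Poisson}(x)$ neighbors in the set. Greedy growth stops at $x\simeq\ln d$, when no vertex is free to enter.

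The set can still move, because a vertex with exactly one neighbor in the set can replace that neighbor. Each departure turns about $dxe^{-x}$ vertices with two such neighbors into new candidates for a swap. The motion thus sustains itself until $dxe^{-x}$ is of order one, which happens at $x\simeq\ln d+\ln\ln d$. Until then it keeps freeing a few vertices, and the set can be grown slowly.

If classes of this density can be removed successively, the number of colors satisfies $d/q\simeq\ln d+\ln\ln d$. Since $\ln d\simeq\ln q+\ln\ln q$, this doubles the coefficient of $\ln\ln q$ in \eqref{eq:thresholds}.

\section{Models and results}

The energy of $s\in\{1,\dots,q\}^N$ on a graph with $N$ vertices is the number of monochromatic edges. A proper coloring has energy zero. We consider the Erd\H{o}s--R\'enyi graph $G(N,d/N)$ and the uniformly random $d$-regular graph, with $q$ and $d$ fixed as $N\to\infty$.

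\begin{theorem}\label{thm:color}
For all sufficiently large $q$ and every $d\le q(\ln q+2\ln\ln q-2)$, there is a randomized linear-time algorithm that finds a proper $q$-coloring of $G(N,d/N)$ with probability tending to one. For integer $d$ the same holds for the random $d$-regular graph. The constant in the running time depends on $q$.
\end{theorem}

Let $\T_d$ be the $d$-regular tree, with independent identically distributed labels on its vertices. A \emph{local rule} gives each vertex an output from a finite set. The output is a measurable function of the labelled ball of some fixed radius around the vertex, and is invariant under isomorphisms of that ball. The radius may depend on $d$ in any way. If infinite radius is allowed, the output is called a \emph{factor of i.i.d.} Since random regular graphs are locally tree-like, a local rule has asymptotically the same energy density on them as on $\T_d$.

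Let $\rho_{\rm loc}(d)$ be the supremum of the densities of independent sets of $\T_d$ produced by local rules. Let $d_{\rm loc}(q)$ be the largest $d$ for which local rules with $q$ outputs can make the probability of a monochromatic edge arbitrarily small.

\begin{theorem}\label{thm:ind}
For all sufficiently large $d$,
\[
\ln d+\ln\ln d-\tfrac45\;<\;d\,\rho_{\rm loc}(d)\;\le\;\ln d+700\ln\ln d .
\]
\end{theorem}

\begin{corollary}\label{cor:loc}
For all sufficiently large $q$,
\[
q(\ln q+2\ln\ln q-3)\le d_{\rm loc}(q)\le q(\ln q+702\ln\ln q).
\]
In particular $d_{\rm loc}(q)-d_r(q)=\Theta(q\ln\ln q)$.
\end{corollary}

We use two published facts about a factor of i.i.d.\ $Y$ on $\T_d$ with finitely many values. Let $oo'$ be an edge, and write $H$ and $I$ for entropy and mutual information.
\begin{itemize}
\item[(F1)] If $Y$ is real valued, the correlation between its values at two vertices at distance two is at most $3/(d-1)$ \cite{BSV}.
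\item[(F2)] The edge--vertex inequality $\frac d2\,I(Y_o;Y_{o'})\le H(Y_o)$ holds \cite{Bowen,BS}.
\end{itemize}
We also use the mass transport principle for the Poisson Galton--Watson tree \cite{AL}.

\section{Cavity equations for the swap dynamics}

We first work on the Galton--Watson tree with $\mathrm{Poisson}(d)$ offspring, for a large real $d$. Put $t_*=\ln d+\ln\ln d-3/4$. For $0\le s,u\le t\le t_*$ define
\[
g(s,t)=(1+s)e^{s-t},\qquad m(u,t)=\int_u^t g(s,t)\,\dd s=t-ue^{u-t},
\]
and
\begin{equation}\label{eq:Q}
Q(s,t)=de^{-t}-\int_0^te^{-m(u,t)}\,\dd u-\int_0^su\,(1-e^{u-t})\,e^{-m(u,t)}\,\dd u .
\end{equation}

\begin{lemma}\label{lem:pos}
For large $d$, $Q(s,t)>0$ whenever $0\le s\le t\le t_*$.
\end{lemma}

\begin{proof}
Put $\tau=t-u$ and $z=t(1-e^{-\tau})$. Then $m(u,t)\ge z$ and $u(1-e^{u-t})\le z$. Hence the sum of the two integrals in \eqref{eq:Q} is at most
\[
K(t)=\int_0^t(1+z)e^{-z}\,\dd\tau\le t .
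\]
For large $t$, split this integral at $\tau_0=t^{-1/2}$. Below $\tau_0$ we have $\dd z/\dd\tau\ge te^{-\tau_0}$, so this part is at most $2e^{\tau_0}/t$. Above $\tau_0$ we have $z\ge\sqrt t/2$, so that part is $o(1/t)$. There is thus an absolute $t_0\ge1$ with $K(t)\le2.1/t$ for $t\ge t_0$.

For $t\le t_0$ and large $d$, $de^{-t}>t_0\ge K(t)$. For $t_0\le t\le t_*$, $dte^{-t}\ge dt_*e^{-t_*}\ge e^{3/4}>2.1$.
\end{proof}

The function $c=1/Q$ is therefore positive and bounded by some $\bar c=\bar c(d)$. In the \emph{swap dynamics} each vertex is unused, present or retired, and a present vertex remembers its time of entry. All vertices start unused. At time $t$ there are two possible moves.
\begin{itemize}
\item An unused vertex with no present neighbor becomes present at rate $c(t,t)$.
\item An unused vertex with exactly one present neighbor, which entered at time $s$, becomes present at rate $c(s,t)$. That neighbor then retires for good.
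\end{itemize}
The present vertices always form an independent set.

To construct the process on the infinite tree, give each vertex a Poisson clock of rate $\bar c$ with uniform acceptance marks, and run the dynamics on balls of growing radius. Suppose the runs on the balls of radii $R<R'$ differ at the root. Trace the first discrepancy at each vertex back to the neighbor that caused it. An entry discrepancy at $v$ occurs at a ring of $v$ and needs a strictly earlier discrepancy at a neighbor. A retirement discrepancy occurs at a ring of the responsible neighbor. We obtain a path $v_0,\dots,v_R$ from the root along which the $k=\lfloor R/2\rfloor$ pairs $\{v_0,v_1\},\{v_2,v_3\},\dots$ have rings at strictly decreasing times. This has probability at most $d^R(2\bar ct_*)^k/k!$, which is summable in $R$. So the runs converge.

\begin{proposition}\label{prop:swap}
The root is present at time $t_*$ with probability exactly $t_*/d$.
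\end{proposition}

\begin{proof}
Define the measures
\[
\alpha(\dd t)=d\,\P(\text{the root enters in }\dd t),\qquad
\nu(\dd s,\dd t)=d\,\P(\text{it enters in }\dd s\text{ and retires in }\dd t).
\]

\emph{The cavity equations.} An unused vertex has no effect on its neighbors. Until the root enters, the subtrees of its children therefore evolve as independent copies of the whole process. Let these copies run up to $t_*$, ignoring the root. The intervals during which the children are present form a Poisson process. Its intensity up to time $t$ is a linear function of the restrictions of $\alpha$ and $\nu$ to times at most $t$.

Let $\Pi_t$ be the set of entry times of the children present at time $t$ in these copies. Put $\kappa_t=c(t,t)$ if $\Pi_t=\emptyset$, $\kappa_t=c(s,t)$ if $\Pi_t=\{s\}$, and $\kappa_t=0$ otherwise. With $S_t=\exp(-\int_0^t\kappa_u\,\dd u)$ we have
\begin{equation}\label{eq:cavity}
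\alpha(\dd t)=d\,\E[\kappa_tS_t]\,\dd t,\qquad
\nu(\dd s,\dd t)=d\,\E\big[\kappa_tS_t;\ \Pi_t\text{ is a single point in }\dd s\big]\,\dd t .
\end{equation}
The right side of the second equation describes the root evicting a neighbor. It equals the left side by mass transport, since retirements and evictions are in one-to-one correspondence.

These equations have at most one solution. Let $\gamma(t)$ be the total variation distance between two solutions restricted to times at most $t$. Their Poisson processes can be coupled to agree up to time $t$ except with probability $O(\gamma(t))$. Since $\kappa_tS_t\le\bar c$, equation \eqref{eq:cavity} gives $\gamma(t)\le C\int_0^t\gamma(u)\,\dd u$, and so $\gamma=0$.

\emph{The solution.} We check that
\begin{equation}\label{eq:sol}
\alpha(\dd t)=(1+t)\,\dd t,\qquad \nu(\dd s,\dd t)=g(s,t)\,\dd s\,\dd t
\end{equation}
solves \eqref{eq:cavity}. Under \eqref{eq:sol}, $\Pi_t$ is a Markov process in which points arrive at rate $1+t$ and each point disappears at rate one. At time $t$ it is Poisson with intensity $g(\cdot,t)$. The mean number of its points in $(u,t]$ is $m(u,t)$, and $m(0,t)=t$.

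Let $p_0(t)=\E[S_t;\Pi_t=\emptyset]$, and let $p_1(s,t)$ be the corresponding density for $\Pi_t=\{s\}$. The root enters from these two states with fluxes
\[
f_0(u)=c(u,u)\,p_0(u),\qquad f_1(s,u)=c(s,u)\,p_1(s,u).
\]
Put
\[
\Phi(u,t)=\Big[f_0(u)+(1-e^{u-t})\int_0^uf_1(s,u)\,\dd s\Big]e^{-m(u,t)} .
\]
This is the density of the event that the root enters at $u$ and $\Pi_t=\emptyset$. Decompose the law of $\Pi_t$ according to the time of entry of the root. The Markov property gives
\begin{align*}
p_0(t)&=e^{-t}-\int_0^t\Phi(u,t)\,\dd u,\\
p_1(s,t)&=g(s,t)\Big[e^{-t}-\int_0^s\Phi(u,t)\,\dd u\Big]-\int_s^tf_1(s,u)\,e^{u-t}\,e^{-m(u,t)}\,\dd u .
\end{align*}
This linear Volterra system has a unique solution, by Gronwall's inequality for $|p_0(t)|+\int|p_1(s,t)|\,\dd s$. Substitute
\[
p_0(t)=Q(t,t)/d,\qquad p_1(s,t)=g(s,t)\,Q(s,t)/d .
\]
Then $f_0=1/d$ and $f_1=g/d$. Since $\int_0^ug(s,u)\,\dd s=u$ and $g(s,u)e^{u-t}=g(s,t)$, both equations reduce to the definition \eqref{eq:Q}. These fluxes make the right sides of \eqref{eq:cavity} equal to \eqref{eq:sol}.

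Hence \eqref{eq:sol} is the true law. The root is present at $t_*$ with probability $d^{-1}\int_0^{t_*}g(s,t_*)\,\dd s=t_*/d$.
\end{proof}

\section{From Poisson to regular trees}

After some color classes have been removed, the remaining graph is no longer Erd\H{o}s--R\'enyi. We need a rule that uses only a bound on the degree and the absence of short cycles.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ind}]
Work on $\T_\Delta$ and put $d=\Delta+\Delta^{2/3}$. Each vertex $v$ draws an independent $D_v\sim1+\mathrm{Poisson}(d)$ and is called good if $D_v\ge\Delta$. Enlarge each connected component of good vertices as follows. To each good $v$ attach $D_v-\Delta$ new children. Replace each bad neighbor $w$ of $v$ by a private copy with $D_w-1$ new children. Make every new child the root of an independent $\mathrm{Poisson}(d)$ tree.

Run the swap dynamics on each enlarged component, and select the good vertices that are present at time $t_*$. The extra randomness can be stored in the labels of the good vertices. We thus obtain a factor of i.i.d.\ independent set of $\T_\Delta$.

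Seen from a good vertex $o$, the enlarged component consists of $D_o$ independent $\mathrm{Poisson}(d)$ trees attached to $o$. Also $\P(D_o=k)=(k/d)\,\P(\mathrm{Poisson}(d)=k)$. By Proposition~\ref{prop:swap}, the density of the selected set is at least
\[
\frac\Delta d\Big(\frac{t_*}d-\P(\mathrm{Poisson}(d)<\Delta)\Big)=\frac{\ln\Delta+\ln\ln\Delta-3/4-o(1)}\Delta .
\]
Approximate the indicator of this set in probability by an invariant function of finitely many label bits in a finite ball. Then discard every selected vertex that has a selected neighbor. This gives a local rule, with an arbitrarily small loss of density.
\end{proof}

Write $\ell(y)=\ln y+\ln\ln y-4/5$. For each large $\Delta$, fix such a rule $\mathcal R_\Delta$, of radius $r_\Delta$ and density $\rho$. It is a finite table. After thinning if necessary, we may assume $\ell(\Delta)\le\Delta\rho\le2\ln\Delta$.

The rule applies to any graph of maximum degree at most $\Delta$ and girth larger than $2r_\Delta+3$: attach finite trees so that every ball of radius $r_\Delta+1$ around an original vertex is a ball of $\T_\Delta$. Each original vertex is then selected with probability $\rho$. By (F1), the number $Z_v$ of selected neighbors of $v$ satisfies
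\begin{equation}\label{eq:second}
\E Z_v^2\le(\Delta\rho)^2+4\Delta\rho=O(\ln^2\Delta).
\end{equation}

\section{Zero energy beyond rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
Put $D=q(\ln q+2\ln\ln q-2)$, $L=\ln D$ and $\varepsilon=L^{-2}$. Define
\[
\Delta_0=\lceil D+D^{2/3}\rceil,\qquad \Delta_{j+1}=\lceil(1-\varepsilon+\varepsilon^2)\Delta_j\rceil .
\]
Let $J=O(L^2\ln L)$ be the first index with $\Delta_J\le D/L^4$, and let $r=\max_{j<J}r_{\Delta_j}$.

\emph{The algorithm.} Set aside the vertices of degree larger than $\Delta_0$, and then those lying on a remaining cycle of length at most $2r+3$. With probability tending to one this removes at most $N/D$ vertices. Call the remaining graph $G_0$.

At stage $j<J$ we have a graph $G_j$ of maximum degree at most $\Delta_j$. Apply $\mathcal R_{\Delta_j}$ to it
\[
n_j=\lceil\varepsilon\Delta_j/\ell(\Delta_j)\rceil
\]
times independently, with a new color for each run. A vertex takes the color of the first run that selects it. Then set aside every uncolored vertex with more than $\Delta_{j+1}$ uncolored neighbors in $G_j$. The other uncolored vertices induce $G_{j+1}$.

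Finally, color $G_J$ greedily with $\Delta_J+1$ new colors. The vertices set aside receive a separate palette, described below.

\emph{Few vertices are set aside.} Condition on $G_j$, and let $Y$ be the number of neighbors of a vertex $v$ left uncolored by stage $j$. Then
\[
\E Y\le\Delta_je^{-\varepsilon}\le\Delta_{j+1}-\varepsilon^2\Delta_j/2 .
\]
Omitting one run changes $Y$ by at most the value of $Z_v$ in that run. The Efron--Stein inequality and \eqref{eq:second} give $\operatorname{Var}Y=O(n_jL^2)=O(\varepsilon\Delta_jL)$. By Chebyshev's inequality, $v$ is set aside at this stage with probability $O(L^7/\Delta_j)=O(L^{11}/D)$.

The expected number set aside in all stages is therefore $O(NL^{14}/D)$. The fate of a vertex depends only on the labels within a bounded distance in the bounded-degree graph $G_0$, so given $G_0$ this number has variance $O_q(N)$. With probability tending to one, at most $N/\sqrt D$ vertices are set aside in total.

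\emph{They need few colors.} Let $k=\lceil12\sqrt D\rceil$, and consider a set of $\sigma N$ vertices with $\sigma\le D^{-1/2}$. Both in $G(N,d/N)$ and in the $d$-regular configuration model, the number of edges inside it is dominated by a binomial variable of mean at most $2\sigma^2DN$. The probability that some set of this size spans at least $k\sigma N$ edges is at most
\[
\Big(\frac e\sigma\Big)^{\sigma N}\Big(\frac{2e\sigma D}k\Big)^{k\sigma N}\le\big(e\sigma D\,2^{-k}\big)^{\sigma N}.
\]
The sum over all sizes is $O(1/N)$. The configuration model is simple with probability bounded away from zero. So in both ensembles, with probability tending to one, every subgraph on the vertices set aside has average degree less than $2k$. Removing vertices of minimum degree and coloring them in reverse order uses at most $2k$ colors. All steps take linear time.

\emph{Counting colors.} We have $n_j\le(1+O(\varepsilon))(\Delta_j-\Delta_{j+1})/\ell(\Delta_j)$, and $\ell$ is increasing. Hence
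\[
\sum_{j<J}n_j\le(1+O(L^{-2}))\int_{\Delta_J}^{\Delta_0}\frac{\dd y}{\ell(y)} .
\]
Throughout this range of integration,
\[
\frac1{\ell(y)}=\frac1{\ell(D)}+\frac{\ln(D/y)}{\ell(D)^2}+o(L^{-2}).
\]
The other two palettes contain $O(D/L^4)$ colors. The total is at most
\[
\frac D{\ell(D)}+\frac D{\ell(D)^2}+o\Big(\frac D{L^2}\Big)=\frac D{\ell(D)-1+o(1)}=\frac{D}{\ln q+2\ln\ln q-9/5+o(1)} .
\]
This is less than $q$ for large $q$.
\end{proof}

The last two palettes can also be used locally, up to an arbitrarily small error. Among the vertices set aside, remove in parallel all those of remaining degree at most $4k$. Each round removes at least half of what is left. Stop after a fixed number of rounds, and treat the layers in reverse order with $4k+1$ colors. This does not affect the count above.

In each layer, and in $G_J$, use a fixed number of rounds in which every uncolored vertex proposes a random available color and keeps it if there is no conflict. Each proposal succeeds with probability bounded below in terms of $q$. The fraction left uncolored can thus be made arbitrarily small, and these vertices are given any color. Taking $d=\lfloor D\rfloor$ proves the lower bound in Corollary~\ref{cor:loc}.

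\section{The limit of local algorithms}

We now prove the upper bound in Theorem~\ref{thm:ind}. Throughout this section $d$ is large and
\[
L=\ln d,\qquad a=5\ln L,\qquad \delta=36a .
\]
All sets are random subsets of $\T_d$ given by local rules, and we add independent labels whenever needed. We rescale sizes, edge counts and entropies as follows:
\[
|A|=d\,\P(o\in A),\quad w(A,B)=d^2\,\P(o\in A,\ o'\in B),\quad
\sH(Y)=d\,H(Y_o),\quad \sI(Y)=\tfrac{d^2}2I(Y_o;Y_{o'}).
\]
Then (F2) reads $\sI\le\sH$. The binary entropy satisfies $h(p)\le pz+e^{-z}$ for every $z\ge0$. Consequently
\begin{equation}\label{eq:code}
\sH(A)\le L|A|+1,\qquad\text{and}\qquad \sH(A\mid W)\le a|A|+1\quad\text{if }A\subseteq W,\ |W|\le L^5 .
\end{equation}

The first lemma says that two samples from a small common pool have few edges between them.

\begin{lemma}\label{lem:two}
Let $I^1,I^2,\dots$ be independent sets produced by one local rule from a common family of labels $\mathcal G$ and from independent, identically distributed private families of labels. Suppose they are contained in a $\mathcal G$-measurable set $W$ with $|W|\le L^5$. Then
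\[
w(I^1,I^2)\le4a\,|I^1\setminus I^2|+2 .
\]
\end{lemma}

\begin{proof}
Let $M_v=\P(v\in I^1\mid\mathcal G)$, and apply (F2) to $Y=(I^1,\dots,I^k)$. At a vertex or an edge, the $k$ samples are conditionally i.i.d., and their empirical distribution is a sufficient statistic. Their entropy is therefore $k$ times the conditional entropy of one sample, plus $O(\ln k)$. Dividing by $k$ and letting $k\to\infty$ gives
\[
\tfrac{d^2}2\,I(I^1_o;I^1_{o'}\mid\mathcal G)\le d\,\E h(M_o).
\]
Given $\mathcal G$, the event that both ends of the edge are occupied has probability zero. Under the product of the conditional marginals it has probability $M_oM_{o'}$. So the left side is at least $\frac{d^2}2\E M_oM_{o'}=w(I^1,I^2)/2$.

On the right, $h(M_o)$ vanishes if $o\notin W$, and is at most $2aM_o(1-M_o)+e^{-a}$ otherwise. Since $d\,\E M_o(1-M_o)=|I^1\setminus I^2|$, the claim follows.
\end{proof}

Suppose now that the upper bound fails. After thinning, there is a local independent set $X=X(\omega)$ with
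\[
x:=|X|=L+140a\le2L .
\]
The next lemma finds new vertices whose missing edges cost more information than is needed to describe them.

\begin{lemma}\label{lem:step}
Let $U\supseteq X$ be a local set with $|U|\le L^3$. There are local sets $B$, $A_1$, $A_2$ such that $B\cap U=\emptyset$, $|B|=\delta$, the sets $A_1,A_2\subseteq U$ are disjoint, $w(B,A_1)=0$, and
\begin{equation}\label{eq:step}
\delta|A_1|+\tfrac12\delta|A_2|-w(B,A_2)\ \ge\ \sH(B,A_1,A_2\mid X,U)+\delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Two noise levels.} Take a new independent copy $\omega'$ of $\omega$ and independent uniform marks $\xi_v\in[0,1]$. Let $X_\tau$ be the output of the rule $X$ when $\omega_v$ is replaced by $\omega'_v$ wherever $\xi_v<\tau$. Put
\[
b(\tau)=|X_\tau\setminus U|,\qquad y(\tau)=|X_\tau\setminus X| .
\]
These functions are continuous and vanish at $0$. Since $X_1$ is independent of $U$, we have $b(1)=x(1-|U|/d)\ge L$.

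For $2j\delta\le L$, let $\tau_j$ be the first time at which $b=2j\delta$, and put $y_j=y(\tau_j)$. Let $i\ge0$ be the first index such that
\begin{equation}\label{eq:level}
y_{i+1}\le2y_i+12\delta .
\end{equation}
Up to that index $y_j\ge12\delta(2^j-1)$, whereas always $y_j\le2L$. So $i$ exists, it is $O(\ln L)$, and $\tau_{i+1}$ is defined. Write $y=y_i$ and $b=2(i+1)\delta$. Since $y\ge12i\delta$, we have
\begin{equation}\label{eq:b}
b\le y/6+2\delta .
\end{equation}

\emph{The three sets.} Put $I=X_{\tau_{i+1}}$. Obtain $I'$ by resampling once more the labels $\omega'_v$ with $\xi_v<\tau_i$. Let $\mathcal G$ consist of all the other labels, including the marks, and put $M_v=\P(v\in I\mid\mathcal G)$. The set $U$ is $\mathcal G$-measurable. Moreover $|I'\setminus I|=|I\setminus I'|=y$ and $|I\setminus U|=|I'\setminus U|=b$.

The variable $M_o$ has the same law as $M^\circ=\P(o\in X_{\tau_i}\mid\mathcal G)$. Indeed, both average the rule $X$ over the labels at the vertices with $\xi_v<\tau_i$, and the remaining labels are i.i.d. With $\eta=L^{-3}$, splitting according to whether $o\in U$ gives
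\[
|I\cap\{M<\eta\}|=d\,\E[M^\circ;\,M^\circ<\eta]\le b(\tau_i)+\eta|U|\le2i\delta+1 .
\]
The set $(I\setminus U)\cap\{M\ge\eta\}$ therefore has size at least $2\delta-1$. Thin it independently to a set $B$ of size $\delta$, and put
\[
A_1=I\cap U,\qquad A_2=(I'\cap U)\setminus I .
\]
Then $w(B,A_1)=0$, $|A_1|=x-b$ and $y-b\le|A_2|\le y$.

\emph{The two sides of \eqref{eq:step}.} The set $W=U\cup\{M\ge\eta\}$ is $\mathcal G$-measurable, and $|W|\le L^3+x/\eta\le L^5$. Lemma~\ref{lem:two}, applied to $I\cap W$ and $I'\cap W$, gives $w(B,A_2)\le4ay+2$. By \eqref{eq:b}, the left side of \eqref{eq:step} is at least
\[
\delta x+\tfrac12\delta y-\tfrac32\delta b-4ay-2\ \ge\ \delta x+\tfrac14\delta y-3\delta^2-4ay-2 .
\]
The symmetric difference of $A_1$ and $X$ lies in $U$. By \eqref{eq:level} its size is at most $2y_{i+1}\le4y+24\delta$. So \eqref{eq:code} yields
\[
\sH(B,A_1,A_2\mid X,U)\le\delta L+5ay+24a\delta+3 .
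\]
Since $\delta=36a$, the terms in $y$ cancel in the difference of these two bounds. What remains is $\delta(x-L-132a)-5=8a\delta-5\ge\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ind}]
Start from $U^0=X$ and apply Lemma~\ref{lem:step} $J=\lceil L^2\rceil$ times. Step $j$ takes $U^{j-1}$ and produces $B^j,A_1^j,A_2^j$, and we set $U^j=U^{j-1}\cup B^j$. This is allowed because $|U^j|=x+j\delta\le L^3$. Let $Y$ record membership in $X$ and in all the sets produced. The chain rule and \eqref{eq:code} give
\begin{equation}\label{eq:Hup}
\sH(Y)\le2L^2+1+\sum_{j=1}^J\sH(B^j,A^j_1,A^j_2\mid X,U^{j-1}).
\end{equation}

Define $f(Y_o,Y_{o'})$ to be $-\infty$ if, for some $j$, one end of the edge is in $B^j$ and the other is in $A^j_1$. Define it to be $-1$ if one end is in $B^j$ and the other is in $A^j_2$, and $0$ otherwise. These events are disjoint over all $j$ and both orientations, because $B^j$ is disjoint from $U^{j-1}$, which contains $A^j_1$, $A^j_2$ and all earlier sets $B$.

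Write $\E_\otimes$ for the product of the two marginals. The variational formula for relative entropy gives
\[
I(Y_o;Y_{o'})\ge\E f-\ln\E_\otimes e^f\ge\E f+1-\E_\otimes e^f .
\]
The value $-\infty$ has probability zero under the joint law, and $1-e^{-1}>1/2$. Hence
\[
\sI(Y)\ge\sum_{j=1}^J\Big(\delta|A^j_1|+\tfrac12\delta|A^j_2|-w(B^j,A^j_2)\Big).
\]
By \eqref{eq:step} and \eqref{eq:Hup}, $\sI(Y)-\sH(Y)\ge J\delta-2L^2-1>0$. This contradicts (F2).
\end{proof}

To finish the proof of Corollary~\ref{cor:loc}, take $d\ge q$ and a local $q$-coloring of $\T_d$ whose edges are monochromatic with probability at most $\varepsilon$. Remove from its most frequent color class the vertices that have a neighbor of the same color. What remains is a local independent set of density at least $1/q-d\varepsilon$. Letting $\varepsilon\to0$ gives $d/q\le\ln d+700\ln\ln d$. For large $q$ this implies $d\le q(\ln q+702\ln\ln q)$.

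\section{Comparison with previous approaches}

Greedy and list-coloring algorithms reach $d=(1+o(1))q\ln q$ \cite{GM,SU,AM}. Galanis and Zhang \cite{GZ} recently showed that colorings of $G(N,d/N)$ can even be sampled for large $d$ and $q\ge d/\ln d$, that is, up to $d=q(\ln q+\ln\ln q+o(1))$. Related sampling results under non-reconstruction conditions appear in \cite{IS,SA}. For colorings, such conditions confine $d$ below $d_c$. We know of no earlier efficient algorithm that is proved to pass $d_r$.

In other problems, biased measures are predicted to shift the constant term of the clustering threshold \cite{BuS}. Solutions beyond rigidity have been found numerically in random $4$-SAT \cite{MPR}. In the binary perceptron, algorithms provably find solutions where typical ones are frozen \cite{ALS}.

For independent sets in graphs of large girth, the classical bounds give density $(\ln d+O(1))/d$ \cite{Shearer,LW}. The term $\ln\ln d$ appears in the reconstruction threshold of the hard-core model \cite{BST}. Combined with that work, the sampler of \cite{IS} reaches density $(\ln d+(1-o(1))\ln\ln d)/d$ on random regular graphs. This is the closest earlier result to our lower bound. Our rule has an $O(1)$ error term and applies to every bounded-degree graph of large enough girth, which is what allows it to be iterated.

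The swap move itself is standard and is used, for instance, in the Markov chain of \cite{DG}. Coloring in stages while tracking degrees follows the semi-random method \cite{Kim}. A transfer between regular and Poisson trees, in the opposite direction to ours, is used in \cite{RV}.

Gamarnik and Sudan \cite{GS} introduced correlated runs to bound local algorithms, and Rahman and Vir\'ag \cite{RV} proved $d\rho_{\rm loc}(d)\le(1+o(1))\ln d$. Our upper bound reduces the error to its true order. The idea of adding a controlled number of new vertices at each step is due to Wein \cite{Wein}, and generalizations of (F2) are studied in \cite{CHV}. The additional ingredients here are the second sample $I'$ and the choice of levels \eqref{eq:level}. Together they pay for the entropy of rearrangements among the old vertices.

\section{Conclusions}

For large $q$, random graphs can be colored in linear time well inside the phase where typical colorings are frozen. On random regular graphs, the threshold for local algorithms lies at a distance of order $q\ln\ln q$ above rigidity. A canyon--valley transition bounded by $d_r$, as in \cite{KZ}, therefore cannot be the threshold for all local algorithms.

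We do not determine the threshold of ordinary simulated annealing. Nor do we contradict the conjecture that \emph{frozen} solutions are hard to find: our colorings leave a color unused, so none of their vertices is frozen. The results are asymptotic in $q$ and give no information for small palettes. The exact coefficient of $\ln\ln d$ in Theorem~\ref{thm:ind} remains open. The heuristic for swaps suggests that it is one, which would give $d_{\rm loc}(q)=q(\ln q+(2+o(1))\ln\ln q)$.

\end{document}
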